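# A Short Proof of Consistency for Batch-wise Variational Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Liang (2016) introduced a batch-wise variational algorithm for spike-and-slab regression and established its frequentist and Bayesian consistency. We derive both properties from a single moment bound. The algorithm starts from a ridge estimate, whose coordinate variances have a sum controlled by the rank of the design, however many features there are. The proof needs no Gaussian tail inequality, and it removes the original conditions on $\log p$. It also shows that the range of the slab variance has to be read as in the original proof: two examples with two features refute the statements as literally printed.

## 1. Introduction

In the linear model
$$Y=X_1\beta_1+\cdots+X_p\beta_p+\epsilon,$$
variable selection is the task of finding the non-zero coefficients. Penalized methods such as the LASSO (Tibshirani, 1996) return one sparse estimate. Bayesian methods built on the spike-and-slab prior (Mitchell and Beauchamp, 1988) return a distribution over all $2^p$ models, usually at a much higher computing cost.

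Variational approximations reduce this cost. Carbonetto and Stephens (2012) update such an approximation one feature at a time. Huang, Wang and Liang (2016), henceforth HWL, update all features together, and obtain consistency with $p$ growing exponentially in a power of the sample size $n$. Later theory concerns other procedures, in fixed dimension (Ormerod et al., 2017) or at a global or near-global optimum (Ray and Szabó, 2022; Huang, Zhang and Zhang, 2026). We know of no other proof of the HWL theorems.

HWL observe that their first iterate is a ridge estimate, and they bound its bias as in Shao and Deng (2012). They control its noise by a normal tail bound summed over $p$ coordinates, which must be balanced against the growth of $p$. For Bayesian consistency they repeat the argument with a moving threshold and an auxiliary exponent. Other sup-norm analyses of ridge regression also restrict $p$ (Zhang, Jeng and Liu, 2008; Shao and Deng, 2012; Zhang and Politis, 2020).

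In this paper we keep the ridge identity and the bias bound, and replace the rest with a trace calculation. If $\lambda$ is the smallest non-zero eigenvalue of the Gram matrix, each coordinate of the estimate has variance at most $\sigma^2/\lambda$, and *all $p$ variances together* sum to at most $n\sigma^2/\lambda$. One fixed moment therefore controls every coordinate, and both theorems can be read off the updating formula. Fixed moments of ridge errors appear, for polynomially growing $p$, in Shao and Deng (2012) and Zhang and Politis (2020). It is also well known that a Gaussian maximum is controlled by the profile of the variances rather than by their number (see van Handel, 2017, Lemma 2.3). Our contribution is to notice that the rank of the design supplies such a profile here.

Our hypotheses are weaker than those used in HWL's proofs. Their printed statements allow some further values of the slab variance, and we show that the conclusions can be false for those values.

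Section 2 recalls the algorithm, and Section 3 states the results. Section 4 gives the two counterexamples, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Notation

We write $a_n\prec b_n$ for $a_n=o(b_n)$ and $a_n\preceq b_n$ for $a_n=O(b_n)$. We write $a_n\asymp b_n$ when each sequence is of the order of the other. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Limits are taken as $n\to\infty$. The dimension, design, coefficients and slab variance may all depend on $n$.

## 2. Variational Approximation

### 2.1 The Model

The data follow
$$y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a deterministic $n\times p$ matrix with centered columns of squared length $n$. Centering $y$ does not change $X^Ty$. Let $S^*$ be the support of $\beta^*$, let $\gamma^*$ be its indicator vector, and let $s=|S^*|$.

Under the prior, each $\beta_j$ is $N(0,v_1\sigma^2)$ with probability $\theta$ and zero otherwise. The variational approximation makes the $\beta_j$ independent, with $\beta_j\sim N(\mu_j,\sigma_j^2)$ with probability $\phi_j$ and zero otherwise. It yields a selected set and a distribution over models:
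$$\hat S=\{j:\phi_j>1/2\},\qquad q(\gamma)=\prod_{j=1}^p\phi_j^{\gamma_j}(1-\phi_j)^{1-\gamma_j}.$$

### 2.2 The Algorithm: Batch-wise VB

Let $\Phi=\operatorname{diag}(\phi_j)$, and let $a_n>0$ be a tuning sequence. An iteration of HWL's Algorithm 2 sets
$$\mu=\big(\Phi X^TX\Phi+n\Phi(I-\Phi)+\Phi/v_1\big)^{-1}\Phi X^Ty,\qquad \sigma_j^2=\frac{\hat\sigma^2}{a_n+1/v_1},$$
$$\operatorname{Logit}(\phi_j)=\operatorname{Logit}(\hat\theta)+\frac12\log\frac{\sigma_j^2}{v_1\hat\sigma^2}+\frac{\mu_j^2}{2\sigma_j^2}.$$
It then updates $\hat\theta$ and $\hat\sigma^2$ by formulas that we do not need. From the second iteration on, any $\phi_j$ within a fixed distance $c>0$ of $0$ or $1$ is *frozen* at its current value.

As in HWL's proofs, $q$ is formed from these values. Clipping them to $[c,1-c]$, which HWL suggest against numerical overflow, would force $q(\gamma^*)\le(1-c)^p$.

Starting from $\Phi=I$, $\hat\theta=\hat\theta_0$ and $\hat\sigma^2=\hat\sigma_0^2$, the first iteration gives
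$$\mu=(X^TX+I/v_1)^{-1}X^Ty,\qquad \frac{\phi_j}{1-\phi_j}=R^{-1/2}\exp(A\mu_j^2/2),\tag{1}$$
where
$$A=\frac{a_n+1/v_1}{\hat\sigma_0^2},\qquad R=(1+a_nv_1)\Big(\frac{1-\hat\theta_0}{\hat\theta_0}\Big)^2.$$
From now on, $\mu$ denotes this first iterate.

## 3. Asymptotic Analysis

### 3.1 The Orthogonal Design

Suppose first that $X^TX=nI$. The noise $w=\mu-\mathbb E\mu$ then has at most $n$ coordinates, each with variance at most $\sigma^2/n$. For every integer $k\ge1$,
$$\mathbb E\big(\sqrt A\,\|w\|_\infty\big)^{2k}\le A^k\sum_j\mathbb Ew_j^{2k}=O\big(n\,(A/n)^k\big).$$
If $A\asymp n^a$ with $a<1$, this vanishes for a sufficiently large fixed $k$. The noise then has a negligible effect on $\sqrt A\,\mu_j$, uniformly in $j$.

In general there may be far more than $n$ coordinates. The leading factor $n$ nevertheless remains valid, because it also bounds the rank of $X$.

### 3.2 The General Case

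Let $X_1$ and $X_2$ collect the columns inside and outside $S^*$, and let $H_1,H_2$ be the orthogonal projections onto their spans. Let $\lambda$ be the smallest non-zero eigenvalue of $X^TX$, and put $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$. If $S^*$ is empty, all conditions and estimates involving $\beta_{\min}$ are omitted. We use HWL's five conditions.

- **(C1)** $X_1$ has rank $s$, and $\|H_1H_2\|_2<1$.
- **(C2)** $\lambda^{-1}=O(n^{-\eta_1})$, with $0<\eta_1\le1$.
- **(C3)** $\|\beta^*\|_2^2=O(n^{\eta_2})$, with $0\le\eta_2<\eta_1$.
- **(C4)** $\liminf n^{(1-\eta_3)/2}\beta_{\min}>0$, with $1-\eta_1<\eta_3\le1$.
- **(C5)** The algorithm starts from $\Phi=I$ and constants $\hat\theta_0\in(0,1)$ and $\hat\sigma_0^2>0$.

As in HWL, $a_n\asymp n^a$ with $1-\eta_3<a<\eta_1$. Put $\kappa=a+\eta_3-1>0$, so that $a_n\beta_{\min}^2\succeq n^\kappa$. The slab variance is required to satisfy
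$$v_1\succ n^{-a}\vee n^{-(2\eta_1-a-\eta_2)/2},\tag{V1}$$
$$\limsup\frac{\hat\sigma_0^2\log v_1}{a_n\beta_{\min}^2}<1.\tag{V2}$$

**Lemma 1.** *Under (C1)–(C5) and (V1), for any sequence $p=p_n$,*
$$\sqrt A\,\|\mu-\beta^*\|_\infty\overset{P}{\longrightarrow}0.$$

**Theorem 2 (Variable Selection Consistency).** *Under (C1)–(C5), (V1) and (V2), for any sequence $p=p_n$, the output of the algorithm satisfies*
$$P(\hat S=S^*)\longrightarrow1.$$

**Theorem 3 (Bayesian Consistency).** *Under the conditions of Theorem 2, if $v_1\succ p^2/a_n$, then*
$$q(\gamma^*)\overset{P}{\longrightarrow}1.$$
*More precisely, this convergence holds if and only if $(p-s)^2\prec a_nv_1$.*

For comparison, HWL print the following hypotheses in addition to (C1)–(C5).

| Result | Slab variance | Dimension |
|---|---|---|
| Selection | (V1) and $v_1\prec e^{n^\kappa}$ | $\log p\prec n^{\eta_1-a}$ |
| Bayesian | $p^2/a_n\prec v_1\prec e^{n^\kappa}$ | $\log p\prec n^{\kappa/2}\wedge n^{\eta_1-a}$ |

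Our statements differ from these in three ways.

1. Both conditions in the last column are dropped.
2. HWL's proof uses the upper bound on $v_1$ in the form $\log(1+a_nv_1)\prec n^\kappa$, which implies (V2). The literal bound $v_1\prec e^{n^\kappa}$ also implies (V2) when $\liminf a_n\beta_{\min}^2/(\hat\sigma_0^2n^\kappa)>1$. On its own it is insufficient, by Example 1.
3. HWL's Bayesian theorem does not list (V1), although its proof repeats an argument that uses it. The condition $v_1\succ p^2/a_n$ implies (V1) when $p^4\succeq n^{3a+\eta_2-2\eta_1}$. This exponent is below $2$, so all $p\succeq\sqrt n$ are covered. For small $p$, (V1) cannot simply be omitted, by Example 2.

## 4. Examples

The examples explain the two corrections and play no part in the proofs. Both have $p=2$, $\eta_1=\eta_3=1$, $\eta_2=0$, $\hat\theta_0=1/2$ and $\hat\sigma_0^2=1$, and both satisfy (C1)–(C5).

### 4.1 Example 1: A Slab That Is Too Wide

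Take
$$X^TX=nI,\qquad \beta^*=(1/2,0)^T,\qquad a_n=\sqrt n,\qquad v_1=e^{\sqrt n/2}.$$
Here $\kappa=1/2$, and both rows of the table are satisfied. However, $A\mu_1^2=(1/4+o_P(1))\sqrt n$, while $\log R\ge\sqrt n/2$. By (1), $\phi_1\to0$ in probability. The only true feature is frozen out of the model, so both kinds of consistency fail.

The constant $1$ in (V2) cannot be increased. Under the conditions of Lemma 1, the weakest signal has $A\mu_j^2=(1+o_P(1))a_n\beta_{\min}^2/\hat\sigma_0^2$, and $\log R\ge\log v_1$ for large $n$. If the upper limit in (V2) exceeds $1$, this signal is therefore lost along a subsequence.

### 4.2 Example 2: A Slab That Is Too Narrow

Take
$$X^TX=n\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \beta^*=(1,0)^T,\qquad a_n=n^{0.9},\qquad v_1=n^{-0.8}.$$
The Bayesian row of the table and (V2) hold, but (V1) does not. With $h=nv_1=n^{0.2}$, formula (1) gives
$$\mu_2=\frac{h/2}{(h+1)^2-h^2/4}+O_P(n^{-1/2})=\Big(\frac23+o_P(1)\Big)n^{-0.2}.$$
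Thus $A\mu_2^2=(4/9+o_P(1))\sqrt n$, while $\log R=O(\log n)$. So $\phi_2\to1$ in probability, the noise feature is frozen into the model, and $q(\gamma^*)\to0$ in probability.

## 5. Conclusions

Both consistency properties of the batch-wise algorithm follow from one sup-norm bound on its first iterate, and that bound does not involve $p$. The dimension matters only when the small inclusion probabilities of the noise features are added up. This sum is the source of the condition $v_1\succ p^2/a_n$. The freedom in $p$ reflects the strength of (C1) and (C2), which remain restrictive when $p>n$.

Normality is used only through the bound $\mathbb E(u^T\epsilon)^{2k}\le C\|u\|_2^{2k}$ for one integer $k>1/(\eta_1-a)$. For independent centered errors with $\mathbb E\epsilon_i^{2k}\le m$, this bound holds for all $u$ with $C$ depending only on $k$ and $m$ (Whittle, 1960). Theorems 2 and 3 therefore extend to such errors with the same proof.

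## Appendix. Proofs for Section 3

By (V1), $a_nv_1\to\infty$. Hence $A\asymp n^a$ and $R\asymp a_nv_1\to\infty$.

### A.1 Proof for Lemma 1

Let $G=X^TX$. By (1),
$$\mu-\beta^*=K\epsilon-b,\qquad K=(G+I/v_1)^{-1}X^T,\qquad b=(v_1G+I)^{-1}\beta^*.$$

*Bias.* By (C1), the spans of $X_1$ and $X_2$ meet only in $0$, and $X_1$ is injective. So every vector in $\ker X=\ker G$ vanishes on $S^*$, and $\beta^*$ is orthogonal to $\ker G$. Therefore $\|b\|_2\le\|\beta^*\|_2/(v_1\lambda)$. By (C2), (C3) and (V1),
$$A\|b\|_\infty^2=O\big(n^{a+\eta_2-2\eta_1}/v_1^2\big)\longrightarrow0.$$

*Noise.* The matrix $KK^T=G(G+I/v_1)^{-2}$ has rank at most $n$. Its non-zero eigenvalues have the form $t/(t+1/v_1)^2$ with $t\ge\lambda$, so they are at most $1/\lambda$. Its diagonal entries $d_j\ge0$ thus satisfy
$$\max_jd_j\le1/\lambda,\qquad \sum_{j=1}^pd_j\le n/\lambda.$$
Fix an integer $k>1/(\eta_1-a)$, and let $m=\mathbb E\epsilon_1^{2k}$. Since $(K\epsilon)_j\sim N(0,\sigma^2d_j)$,
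$$\mathbb E\big(\sqrt A\,\|K\epsilon\|_\infty\big)^{2k}\le mA^k\sum_{j=1}^pd_j^k\le m\,n\,(A/\lambda)^k=O\big(n^{1-k(\eta_1-a)}\big)\longrightarrow0.$$
Markov's inequality completes the proof. ∎

### A.2 Proof for Theorems 2 and 3

Put $B=A\beta_{\min}^2$, so that $B\ge a_n\beta_{\min}^2/\hat\sigma_0^2\succeq n^\kappa$. Since $\log R=\log v_1+O(\log n)$, (V2) gives a constant $\delta>0$ with $\log R\le(1-3\delta)B$ for all large $n$.

We work on the event $\sqrt A\,\|\mu-\beta^*\|_\infty\le1$, whose probability tends to $1$ by Lemma 1. On this event, $A\mu_j^2\le1$ for $j\notin S^*$. For $j\in S^*$ and large $n$, we have $A\mu_j^2\ge(\sqrt B-1)^2\ge(1-\delta)B$. Substituting in (1) gives
$$\phi_j\le2R^{-1/2}\quad(j\notin S^*),\qquad 1-\phi_j\le e^{-\delta B}\quad(j\in S^*).\tag{2}$$
Both bounds are deterministic and tend to $0$. For large $n$, every $\phi_j$ is therefore frozen after the first iteration, and $\hat S=S^*$. This proves Theorem 2.

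By (C1), $s\le n$. Summing (2) over $j$ gives
$$1-q(\gamma^*)\le\sum_{j=1}^p|\phi_j-\gamma_j^*|\le2(p-s)R^{-1/2}+ne^{-\delta B},$$
which tends to $0$ if $(p-s)^2\prec a_nv_1$.

Conversely, the odds in (1) are at least $R^{-1/2}$. On the same event we thus have $q(\gamma^*)\le(1+R^{-1/2})^{-(p-s)}$, and this bound tends to $1$ only if $(p-s)R^{-1/2}\to0$. This proves Theorem 3. ∎
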